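\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathbb{G}}
\newcommand{\fmin}{f_{\mathrm{min}}}
\newcommand{\fmax}{f_{\mathrm{max}}}
\newcommand{\fnor}{f^{\mathrm{nor}}_{\mathrm{min}}}
\newcommand{\emin}{e_{\mathrm{min}}}
\newcommand{\emax}{e_{\mathrm{max}}}
\newcommand{\rn}[1]{[#1]_{\mathrm{n}}}
\newcommand{\dadd}{\bar\delta_{\oplus}}
\newcommand{\dmul}{\bar\delta_{\otimes}}
\newcommand{\ddiv}{\bar\delta_{\oslash}}
\newcommand{\dsec}{\tilde\delta'_{\oslash}}
\newcommand{\zl}{\underline{z}}
\newcommand{\zu}{\overline{z}}
\DeclareMathOperator{\pred}{pred}

\title{A Short Proof of Filtering by Maximum ULP\\
for Binary Round-to-Nearest-Even Arithmetic}
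\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constraint solver can often bound the operands of a floating-point
operation from its result alone. Bagnara, Carlier, Gori and Gotlieb gave
such bounds for binary arithmetic with subnormals and rounding to nearest,
ties to even, and justified them by a long case analysis. We give a short,
self-contained proof of their five theorems. For a finite nonzero result
$z$, these provide optimal bounds on addends (with unbounded exponents), on
factors (if $|z|\le\fmin\fmax$) and on dividends (if $|z|\le1$), and a
correct bound on divisors. Their four technical lemmas on division are
replaced by one chain of inequalities between consecutive floating-point
numbers. For precision $p\ge2$, the proof also shows that their dividend
formula is optimal for all such $z$ exactly when $\emax\ge\max\{1,p-3\}$,
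as in every IEEE~754 binary interchange format. We give a closed form that
does not need this condition.

\medskip\noindent
\emph{Key words:} software verification; floating-point numbers;
constraint propagation; indirect projections
\end{abstract}

\section{Introduction}

Tools that generate tests for numerical programs, or prove that an
execution path cannot be taken, have to solve equations between
floating-point numbers. These equations behave differently from their real
counterparts. A real sum, for instance, says nothing about the size of its
addends. A nonzero floating-point sum does, because large floats are too
widely spaced to have a small nonzero difference.

\begin{example}
In single precision, $x\oplus y=3$ implies $-(2^{24}-1)\le x\le2^{24}+2$,
and $x\oslash y=2^{-128}$ implies $|x|\le1+2^{-23}$. Nothing needs to be
known about $y$, and all these bounds are attained.
\end{example}

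\subsection{Contribution and Plan of the Paper}

\citet{MM10} found the bounds for addition and subtraction. Building on
\citet{CG11}, \citet{BCGG}, henceforth BCGG, treated all four operations,
including subnormal results, under the name \emph{filtering by maximum
ULP}. Their main result is the justification of these filters. It consists
of five theorems, the hardest of which concerns the dividend.

BCGG start from a formula made of machine operations and follow its rounding
errors through one more operation. We first find the extremal operand as an
exact number, and only then check that the formula computes it. For
division this works because dividing by the largest float amounts to a
scaling followed by a step to the next $p$-bit number. The paper provides:
\begin{enumerate}
\item short proofs of Theorems~1--5 of BCGG, which keep their numbers here,
  and of the two accompanying monotonicity properties. Only the definition
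  of the arithmetic is used, and the Marre-Michel property is proved too;
\item one closed form for the greatest dividend that yields a quotient $z$
  with $0<|z|\le1$;
\item the exact condition, $\emax\ge\max\{1,p-3\}$, under which the formula
  of BCGG always computes that dividend. BCGG state no such condition. It
  holds in the IEEE~754 binary interchange formats, and their Theorem~4 is
  false in every format that violates it.
\end{enumerate}

Section~\ref{sec:prelim} fixes the arithmetic and
Section~\ref{sec:background} states the problem. Section~\ref{sec:main}
contains all the proofs. Section~\ref{sec:discussion} compares them with
earlier work and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{IEEE 754}

A binary format is given by integers $p\ge2$ and $\emin\le0\le\emax$. Like
BCGG, we do not require $\emin=1-\emax$. Put
\[
  u=2^{-p},\qquad \Omega=2^{\emax+1},\qquad \fnor=2^{\emin},\qquad
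  \fmin=2u\fnor,\qquad \fmax=(1-u)\Omega .
\]
The $p$-bit numbers with unbounded exponent form the set
\[
  \G=\{\,n2^e \mid n,e\in\mathbb{Z},\ |n|\le2^p\,\},
\]
which is invariant under scaling by powers of two. Its elements in
$[2^e,2^{e+1}]$ are the multiples of $2^{e+1-p}$.

The \emph{finite floats} are the multiples of $\fmin$ in
$\G\cap(-\Omega,\Omega)$. The positive ones are the \emph{normal} floats,
that is, all elements of $\G\cap[\fnor,\Omega)$, and the \emph{subnormal}
floats, that is, all multiples of $\fmin$ in $(0,\fnor)$. A normal
$x\in[2^e,2^{e+1})$ has the parity of the integer $x/2^{e+1-p}$, and a
subnormal $x$ has that of $x/\fmin$. The infinities are floats too. The
sign of zero will play no role.

We write $\rn{r}$ for the float nearest to the real $r$, with ties going to
the even float, and with overflow to $\pm\infty$ when
$|r|\ge(\fmax+\Omega)/2$. Rounding is monotone and commutes with negation.
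From the spacing of $\G$ we have
\begin{equation}\label{eq:rel}
  \rn{r}\ge(1-u)r \qquad\text{for } \fnor\le r\le\fmax .
\end{equation}
The operations $\oplus,\ominus,\otimes,\oslash$ round the exact result.
A finite nonzero result can only come from finite operands, which for
$\otimes$ and $\oslash$ must also be nonzero.

\subsection{Notation}

For a real $r$, the nearest floats strictly below and strictly above $r$
are $r^-$ and $r^+$. For positive $t\in\G$, the preceding element of $\G$
is $\pred t$. The function $\pred$ commutes with scaling by powers of two.
We always have $t^-\le\pred t$, with equality if $\fnor<t\le\Omega$.

For a positive finite float $z$, let
\[
  \hat z=\begin{cases}
    z, &\text{if $z$ is normal;}\\
    z+\fmin/2, &\text{if $z$ is subnormal.}
  \end{cases}
\]
In the second case $\hat z$ is the midpoint of $z$ and $z^+$, and it equals
$k\fmin/2$ with $k$ odd and $3\le k<2^p$. Hence it belongs to $\G$ and is
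not a power of two.

\section{Background on Indirect Projections}\label{sec:background}

An interval solver keeps a range for each variable of a constraint
$z=x\odot y$. An \emph{indirect projection} narrows the range of an operand
using that of the result. When nothing is known about $y$, the best bounds
on $x$ are the extremes of
\[
  L_\odot(z)=\{\,x \mid x\odot y=z \text{ for some } y\,\}.
\]
The two properties that BCGG require of an upper bound, their (2) and~(3),
say that it is attained and never exceeded. Together they say that it
equals $\max L_\odot(z)$.

For $\otimes$ and $\oslash$ the operands range over all floats. For
$\oplus$ they range over $\G\cup\{\pm\infty\}$, so the resulting bounds hold
in particular for floats.\footnote{These are the ranges used in the proofs
of BCGG. The sets printed in their definitions omit negative addends and
subnormal operands, although their own witnesses include $-\alpha$ and
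$\fmin$.}

\section{Filtering by Maximum ULP}\label{sec:main}

\subsection{Consecutive Numbers}

Division rests on the following form of a familiar fact
(see Section~\ref{sec:discussion}).

\begin{lemma}\label{lem:gap}
Let $a<b$ be consecutive positive elements of $\G$. Then
\[
  a\;\le\;(1-u)b\;<\;\frac{a+b}{2}\;<\;\frac{a}{1-u}\;\le\;b,
\]
and the outer inequalities are strict unless $b$ is a power of two.
\end{lemma}

\begin{proof}
Scale so that $2^{p-1}\le a<b=a+1\le2^p$. Then $\frac12\le ua<ub\le1$, with
$ub=1$ only if $b=2^p$. This gives the first two inequalities. The third
follows from $a/(1-u)>a+ua$, and the fourth is equivalent to the first.
\end{proof}

\subsection{Upper and Lower Bounds}

As in BCGG, for products and quotients it is enough to consider one value
of the other operand.

\begin{lemma}\label{lem:reduce}
Let $g(x)=x\otimes\fmin$ if $\odot$ is $\otimes$, and $g(x)=x\oslash\fmax$
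if $\odot$ is $\oslash$. Let $z$ and $X$ be positive finite floats such that
$g(X)=z$, and $g(x)>z$ for all finite floats $x>X$. Then $L_\odot(z)$ and
$L_\odot(-z)$ both have maximum $X$ and minimum $-X$. Moreover, $X$ is a
nondecreasing function of $z$ wherever it exists.
\end{lemma}

\begin{proof}
If $x\odot y=\pm z$, then $x$ is finite and $\fmin\le|y|\le\fmax$. So
$z=|x|\odot|y|\ge g(|x|)$, whence $|x|\le X$. Both $X$ and $-X$ occur,
since the sign of $y$ is free. Finally, $X$ is the greatest finite float
with $g(X)\le z$, and this cannot decrease as $z$ grows.
\end{proof}

\subsection{Addition and Subtraction}

\begin{definition}
For a finite nonzero float $z$, write $|z|=n\lambda(z)$, where $n$ is an
odd integer and $\lambda(z)$ is a power of two. Let
\[
  \alpha(z)=(2^p-1)\lambda(z),\qquad \beta(z)=\alpha(z)+|z| .
\]
Set $\dadd(z)=\beta(z)$ if $z>0$, and $\dadd(z)=\alpha(z)$ if $z<0$.
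Set also $\dadd(+\infty)=+\infty$.
\end{definition}

BCGG describe the same $\alpha$ by its bit pattern. They obtain $\beta$ by
a rounded addition with unbounded exponent, which the next proof shows to
be exact.

\begin{theorem}\label{thm:add}
If $z$ is a finite nonzero float or $+\infty$, then
$\max L_\oplus(z)=\dadd(z)$.
\end{theorem}

\begin{proof}
The case $z=+\infty$ is trivial. Let $z=n\lambda>0$ with $n$ odd, so that
$n<2^p$. Then $\beta$ is an even multiple of $\lambda$ in
$[2^p\lambda,2^{p+1}\lambda)$. Hence $\alpha,\beta\in\G$, and
$\beta-\alpha=z$.

Now let $x,y\in\G$ satisfy $\rn{x-y}=z$. Each of $(n\pm1)\lambda$ is a float
or equals $\Omega$, so neither rounds to $z$. By monotonicity,
\[
  0\le(n-1)\lambda<x-y<(n+1)\lambda .
\]
Thus $x-y$ is not a multiple of $2\lambda$. If $y>\alpha$, then
$x>y\ge2^p\lambda$, so both $x$ and $y$ are multiples of $2\lambda$, a
contradiction. Therefore $y\le\alpha$ and $x<\beta+\lambda$. The gap in $\G$
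above $\beta$ is $2\lambda$, so $x\le\beta$.

The equation $\rn{x-y}=z$ is equivalent both to $x\oplus(-y)=z$ and to
$y\oplus(-x)=-z$. We have thus shown that $\max L_\oplus(z)=\beta$ and
$\max L_\oplus(-z)=\alpha$.
\end{proof}

The proof is the same if sums are rounded to $\G$. For finite nonzero $z$,
negation gives $\min L_\oplus(z)=-\dadd(-z)$. Subtraction is covered by
$x\ominus y=x\oplus(-y)$. It remains to maximize $\dadd$ over an interval.

\begin{definition}
Let $0<\zl<\zu$ be finite floats, written in positional binary notation.
Let $w$ be the weight of the highest bit in which they differ, and let $c$
be the value of their common higher bits. Thus $c$ is a multiple of $2w$ and
\begin{equation}\label{eq:prefix}
  c\le\zl<c+w\le\zu<c+2w .
\end{equation}
Set $\mu=c$ if $\zl=c$, and $\mu=c+w$ otherwise. For a one-point interval,
$\mu$ is that point. For a negative interval, $\mu$ is defined by reflection.
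\end{definition}

This is $\mu_\oplus$ of BCGG, whose case of distinct exponents falls under
$c=0$. It is a float, being either $\zl$ or a truncation of $\zu$.

\begin{theorem}\label{thm:interval}
If $\zl\le\zu$ are finite nonzero floats of the same sign, then
$\dadd(z)\le\dadd(\mu)$ for every float $z\in[\zl,\zu]$.
\end{theorem}

\begin{proof}
Let $z\ne\mu$. By~\eqref{eq:prefix}, $\mu$ is either the only multiple of
$2w$ or the only multiple of $w$ in the interval. So
$2\lambda(z)\le\lambda(\mu)$. Since $|z|\le\alpha(z)$, we get
$\dadd(z)\le2\alpha(z)\le\alpha(\mu)\le\dadd(\mu)$.
\end{proof}

\subsection{Multiplication}

\begin{definition}\label{def:mul}
For a float $z$ with $0<z\le\fmin\fmax$, let
\[
  \dmul(\pm z)=\begin{cases}
    z\oslash\fmin, &\text{if $z$ is normal;}\\
    (z\oslash\fmin)\oplus\frac12, &\text{if $z$ is subnormal and even;}\\
    \bigl((z\oslash\fmin)\oplus\frac12\bigr)^-,
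       &\text{if $z$ is subnormal and odd.}
  \end{cases}
\]
\end{definition}

\begin{theorem}\label{thm:mul}
For every float $z$ with $0<z\le\fmin\fmax$, the value $\dmul(z)$ is a
normal float and equals $\max L_\otimes(\pm z)$. It is nondecreasing in $z$.
\end{theorem}

\begin{proof}
Let $t$ be the greatest element of $\G$ that rounds to $z$. If $z$ is
normal, then $t=z$. If $z$ is subnormal, the midpoint $\hat z$ lies in $\G$,
so the tie rule gives $t=\hat z$ for even $z$ and $t=\pred\hat z$ for
odd~$z$.

As $z/\fmin$ is a positive integer below $\Omega$, we have
$1\le z/\fmin\le t/\fmin\le\hat z/\fmin<\Omega$. These three quotients lie
in $\G$, so they are normal floats. Hence the operations in
Definition~\ref{def:mul} are exact, and $\dmul(z)=t/\fmin$. Since
$x\fmin\in\G$ for every finite float $x$, the choice of $t$ shows that
Lemma~\ref{lem:reduce} applies to $X=t/\fmin$.
\end{proof}

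\subsection{Division}

\subsubsection{The First Indirect Projection}

BCGG bound the dividend when $|z|\otimes\fmax\le\fmax$. This means
$|z|\le1$, because $1^+\cdot\fmax=(1+2u)(1-u)\Omega\ge\Omega$.

\begin{definition}\label{def:div}
Let $q=1-p+\emin+\emax$, so that $2^q=\Omega\fmin/2$. For a float $z$ with
$0<z\le1$, let
\[
  \ddiv(\pm z)=\begin{cases}
    z\otimes\fmax, &\text{if $z$ is normal;}\\
    \bigl((z\otimes\fmax)\oplus2^q\bigr)^-,
       &\text{if $z$ is a power of two and $z<\fnor/2$;}\\
    (z\otimes\fmax)\oplus2^q, &\text{otherwise.}
  \end{cases}
\]
\end{definition}

\begin{theorem}\label{thm:div}
Let $z$ be a float with $0<z\le1$.
\begin{enumerate}
\item[(a)] We have $\max L_\oslash(\pm z)=(\Omega\hat z)^-$, and this value
  is nondecreasing in $z$.
\item[(b)] If $\emax\ge\max\{1,p-3\}$, then $\ddiv(z)=(\Omega\hat z)^-$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $Z=\Omega z$ and $H=\Omega\hat z$. Both belong to $\G$.

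(a) We apply Lemma~\ref{lem:reduce} to $X=H^-$. A finite float $x>H^-$
satisfies $x\ge H$, so $x/\fmax\ge\hat z/(1-u)$. This exceeds the midpoint
of $z$ and $z^+$: by Lemma~\ref{lem:gap} if $z$ is normal, and because that
midpoint is $\hat z$ if $z$ is subnormal. Hence $x\oslash\fmax>z$.

If $z$ is normal, then $\fnor<H\le\Omega$, so $H^-=\Omega\pred z$.
By Lemma~\ref{lem:gap},
\[
  \frac{z^-+z}{2}\;\le\;\frac{\pred z+z}{2}\;<\;\frac{\pred z}{1-u}
  \;=\;\frac{H^-}{\fmax}\;\le\;z .
\]
If $z$ is subnormal, then $Z$ is a float below $H$, so
$Z\le H^-\le\Omega\pred\hat z$. As $\hat z$ is not a power of two,
Lemma~\ref{lem:gap} gives
\[
  z\;<\;\frac{H^-}{\fmax}\;\le\;\frac{\pred\hat z}{1-u}\;<\;\hat z .
\]
In both cases $H^-\oslash\fmax=z$.

(b) If $Z>\fnor$, then $\pred Z$ is a float, and Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:pred}
  z\otimes\fmax=\rn{(1-u)Z}=\pred Z .
\end{equation}
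This settles normal $z$, for which $H=Z>\fnor$.

Let $z$ be subnormal, so that $H=Z+2^q$, and let $2^e\le Z<2^{e+1}$. Both
$Z$ and $2^{e+1}$ are multiples of $2^{q+1}=\Omega\fmin$, so
$H<2^{e+1}\le\Omega$. Being also a multiple of $\fmin$, $H$ is a float.
Put $d=2^{e+1-p}$, and note that $H^-=H-d$ when $Z>\fnor$.
\begin{description}
\item[$Z>\fnor$ and $Z\ne2^e$:]
By~\eqref{eq:pred}, $(z\otimes\fmax)+2^q=Z-d+2^q=H^-$. The last branch of
Definition~\ref{def:div} applies and returns this float.

\item[$Z>\fnor$ and $Z=2^e$:]
Now $\pred Z=Z-d/2$, so the sum is the midpoint of $H^-$ and $H$. The
integer $H/d=2^{p-1}+\fnor/(2z)$ is odd exactly when $z=\fnor/2$. For that
$z$ the sum rounds to $H^-$, which the last branch returns. For smaller $z$
it rounds to $H$, and the middle branch returns $H^-$.

\item[$Z\le\fnor$:]
Here $uZ\le\fmin/2$, with equality only for the even float $Z=\fnor$. So
$z\otimes\fmax=Z$ and the sum is exactly $H$. The hypothesis on $\emax$
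gives $z\le\fnor/\Omega\le\min\{\fnor/4,\,2\fmin\}$. Thus $z$ is a power of
two below $\fnor/2$, and the middle branch returns $H^-$.\qedhere
\end{description}
\end{proof}

The IEEE~754 binary interchange formats have $p\le\emax+1$. For them
$Z\ge\Omega\fmin>\fnor$, so the last case never occurs and $\ddiv(z)$ is
always normal.

The hypothesis of (b) is necessary. If it fails, take $z=\fnor/2$ when
$\emax=0$, and $z=3\fmin$ when $p\ge\emax+4$. Then $Z\le\fnor$, so the sum
is $H$ as above. But now the last branch applies and returns $H$, which
by~(a) is not attained. In every format $\ddiv(z)$ is $H^-$ or $H$, so it
is still a correct bound.

\begin{example}
Let $p=7$, $\emax=3$, $\emin=-2$ and $z=3\fmin$. Then $\fmax=15.875$ and
$\ddiv(z)=56\fmin$. Since $55/15.875<3.5<56/15.875$, the greatest dividend
is $55\fmin$.
\end{example}

\subsubsection{The Second Indirect Projection}

\begin{definition}
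For a float $z$, let $\dsec(z)=\fmax\oslash|z|^{--}$ if $1^+<|z|\le\fmax$,
and $\dsec(z)=\fmax$ otherwise.
\end{definition}

\begin{theorem}\label{thm:divisor}
Let $x\oslash y=z$, where $z$ is a nonzero float, possibly infinite. Then
$|y|\le\dsec(z)$, and the inequality is strict if $1^+<|z|\le\fmax$.
\end{theorem}

\begin{proof}
An infinite divisor gives zero or NaN, so $|y|\le\fmax$. Suppose
$1^+<|z|\le\fmax$. Then $x$ is finite, and $a=|z|^{--}\ge1$ and $b=|z|^-$
are consecutive in $\G$. As $1\le\fmax/a\le\fmax$,
inequality~\eqref{eq:rel} and Lemma~\ref{lem:gap} give
\[
  \dsec(z)\ge(1-u)\fmax/a\ge\fmax/b .
\]
So $|y|\ge\dsec(z)$ would imply $|x/y|\le b$, and hence
$|x\oslash y|\le b<|z|$.
\end{proof}

\subsection{Synthesis}

Let the result range over an interval $[\zl,\zu]$ of finite nonzero floats
of one sign. Let $N$ and $M$ be the least and greatest absolute values in
it. Table~\ref{tab:filters} lists the filters obtained. The first two rows
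follow from Theorems~\ref{thm:add} and~\ref{thm:interval}. The next two use
the monotonicity in Theorems~\ref{thm:mul} and~\ref{thm:div}, which
corresponds to Propositions~4 and~5 of BCGG. The last uses
Theorem~\ref{thm:divisor} and the fact that, rounding being monotone,
$\dsec(z)$ is nonincreasing in $|z|$ for finite $z$.

\begin{table}[ht]
\centering
\caption{The filters for $z\in[\zl,\zu]$}\label{tab:filters}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Constraint & Bounds & Condition\\ \hline
$z=x\oplus y$ & $x,\,y\in[-\dadd(-\mu),\,\dadd(\mu)]$ & \\
$z=x\ominus y$ & $x,\,-y\in[-\dadd(-\mu),\,\dadd(\mu)]$ & \\
$z=x\otimes y$ & $|x|,\,|y|\le\dmul(M)$ & $M\le\fmin\fmax$\\
$z=x\oslash y$ & $|x|\le(\Omega\hat M)^-\le\ddiv(M)$ & $M\le1$\\
$z=x\oslash y$ & $|y|\le\dsec(N)$ &
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

The closest earlier work is BCGG. The five definitions above are theirs, up
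to notation, and so is the reduction to $y=\fmin$ or $y=\fmax$. Theirs is
the only previous proof of Theorems~\ref{thm:mul}--\ref{thm:divisor} that we
know. For the dividend, they first prove
$(z\otimes\fmax)\oslash\fmax=z$ in eight cases. Two more lemmas then divide
each branch of the formula, and its successor, by $\fmax$. For the divisor,
a fourth lemma analyzes two nested rounded divisions. Each monotonicity
property has its own case analysis.

In the present proof the eight-case identity is not needed. The candidate
$(\Omega\hat z)^-$ is tested once for normal and once for subnormal
quotients. The two subnormal branches of the formula come from a single
tie, and monotonicity follows from extremality.

Lemma~\ref{lem:gap} is not new in substance. Multiplication by $1-u$ is a
known way to reach a preceding float, used by \citet{Rump09} to compute the
unit in the first place. See \citet{RZBM09} and \citet{JMZ18} for related
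techniques. Identity~\eqref{eq:pred} occurs in the proof of Lemma~1 of BCGG,
whose main idea they credit to Paul Zimmermann, and the third inequality of
our Lemma~\ref{lem:gap} occurs in the proof of their Lemma~2. The saving
comes from applying the whole chain in $\G$, where the rounding boundary
$\hat z$ of a subnormal is itself a $p$-bit number.

For Theorem~\ref{thm:add} we claim no new idea. Its proof is the parity
argument behind the property of \citet{MM10}, as explained in Section~3.2
of BCGG, written so that subnormals need no separate treatment.
\citet{GBC20} and \citet{ASSS19} solve the more general problem of optimal
bounds for addition when the operands are also confined to intervals.
\citet{Andrlon23} studies the interval problem for multiplication by
computing normal floating-point factors. \citet{BBBCG19} give interval
projections for all rounding modes and discuss their use together with the
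filters of BCGG.

\section{Conclusion}\label{sec:conclusion}

For binary formats with rounding to nearest, ties to even, filtering by
maximum ULP follows from a parity argument for sums, an exact scaling for
products, and Lemma~\ref{lem:gap} for quotients. The proof also identifies
the formats with a very small exponent range in which the published
dividend formula can exceed the optimum by one float. As in BCGG, the
divisor bound is only claimed to be correct, and other rounding modes are
not treated.

\end{document}
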